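\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Secure Source Coding Theorem\\
with Side-information and Shared Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghourchian, Stavrou, Oechtering, and Skoglund determined the
rate-distortion-equivocation region for i.i.d.\ sources on finite alphabets when
the decoder and an eavesdropper each hold side-information, and the encoder and
the decoder share an independent key.
We give a short, self-contained proof of their theorem, including the boundary
of the region and the cardinality bounds.
The achievability applies one rejection-sampling lemma three times, and the
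converse applies one telescoping identity three times.
Both lemmas are proved from first principles.
Typical sequences, output statistics of random binning, and Fourier-Motzkin
elimination are not needed.

\medskip\noindent
\textbf{Keywords---} Secure source coding, equivocation, side-information,
shared key, rejection sampling.
\end{abstract}

\section{Introduction} \label{sec:intro}
A sender describes a source $X^n$ over a public link of limited rate.
The receiver combines the description with its side-information (SI) $Y^n$, and
with a key that it shares with the sender, to reproduce the source within a
given distortion.
An eavesdropper reads the link and has its own SI $Z^n$.
For i.i.d.\ sources and finite alphabets, Ghourchian et al.\
\cite[Theorem 1]{GSOS} found the exact trade-off among the rate, the key-rate,
the distortion, and the eavesdropper's uncertainty about the source.
This paper gives a simpler proof of that result.

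\subsection{Literature Review}
Villard and Piantanida in \cite{VP} solved the problem without a key.
They introduced a description with two layers and analyzed it by superposition
coding, binning, and typical sequences.
Chia and Kittichokechai in \cite{CK13} considered SI that is common to the sender
and the receiver, and encrypted the second layer with a key extracted from it.

The achievability proof in \cite{GSOS} rests on the output statistics of random
binning \cite{YAG}.
It compares two protocols built from five random binnings, reduces seven rate
constraints by Fourier-Motzkin elimination, converts bounds in variational
distance into bounds on entropy, and treats two ranges of the key-rate
separately.
G\"unl\"u et al.\ in \cite{GSBP} applied the same method to an extension with a
remote source, distinguishing three ranges of the key-rate and six decodability
cases.
Both converses use the Csisz\'ar sum identity \cite[Lemma 7]{CK78} together with
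several further chain-rule expansions.

In a separate line of work, Braverman and Rao in \cite{BR} used rejection
sampling and hashing to convey a sample, interactively, to a receiver with partial
information.
Li and Anantharam in \cite{LA} obtained a short proof of Wyner-Ziv achievability
from their Poisson matching lemma, with an encoder that samples exactly and is
designed without reference to the SI.
Phan and Khisti in \cite{PK} applied a variant of rejection sampling to
Wyner-Ziv coding.

\subsection{Contribution}
The simplification of the achievability comes from generating each layer by
exact sampling, with a sampler that does not depend on who decodes.
Exactness makes the first layer an i.i.d.\ sequence, so the second layer is
another instance of the same problem.
Since the sampler ignores the SI, the eavesdropper is a third instance: about
$nI(X;U|Z)$ bits would let it recover the first layer $U^n$, so that layer cannot
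leak more.
One lemma therefore gives both reliability and secrecy, for all key-rates at
once.
In the converse, the three single-letter expansions that are needed all follow
from one identity.

The region is that of \cite{GSOS}, and the ingredients have the following sources.
The two layers and the position of the one-time pad come from
\cite{VP,CK13,GSOS}, and the auxiliary variables of the converse are those of
\cite{GSOS}.
Lemma \ref{lem:sample} is a one-way version of the protocol of
\cite[Section 4]{BR}, with the low-order bits of the index in place of hashes,
and we use it in the spirit of \cite{LA}.
Applying Fano's inequality to a hypothetical decoder at the eavesdropper goes back
to Wyner \cite{Wyner}.
Lemma \ref{lem:tele} is a form of the Csisz\'ar sum identity, and a telescoping
proof of that identity appears in \cite{Kramer}.
The cardinality argument is the usual one of Carath\'eodory type
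\cite[Appendix C]{EGK}.

\subsection{Organization}
Section \ref{sec:problem} recalls the model.
Section \ref{sec:main} states the theorem and the two lemmas, Section
\ref{sec:special} records two special cases, and Section \ref{sec:concl}
concludes.
Appendix \ref{app:thm} proves the theorem, and Appendices \ref{app:sample} and
\ref{app:tele} prove the lemmas.

\subsection{Notation}
\begin{itemize}
\item[-] A random variable (RV) $X$ takes values $x$ in $\mathcal{X}$ and has
probability mass function (PMF) $p(x)$.
Conditional PMFs given events of probability zero are fixed arbitrarily.
\item[-] We write $X_i^j=(X_i,\ldots,X_j)$, which is empty if $j<i$, and
$X^j=X_1^j$. A Markov chain is written $A\to B\to S$.
\item[-] Logarithms have base $2$, $[r]^+=\max\{r,0\}$, and $\oplus$ is bitwise
addition modulo $2$.
\end{itemize}

\section{Problem Statement} \label{sec:problem}
Let $(X_i,Y_i,Z_i)$, $i\geq1$, be i.i.d.\ with PMF $p(x,y,z)$, and let
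$d\colon\mathcal{X}\times\hat{\mathcal{X}}\to[0,\infty)$ be a distortion
function.
The source, SI, auxiliary, and reconstruction alphabets are finite.
(For $\hat{\mathcal{X}}$ this is implicit in \cite{GSOS}, whose proof maximizes
and minimizes over it.)
Put $d_{\max}=\max d$ and $d(x^n,\hat x^n)=\frac1n\sum_i d(x_i,\hat x_i)$.

\begin{definition}[Code] \label{def:code}
Let $R,R_0\geq0$.
The key $K$ is a uniform string of $\lfloor nR_0\rfloor$ bits, independent of
$(X^n,Y^n,Z^n)$.
An $(n,R,R_0)$ code has an encoder, which maps $(X^n,K)$ to a message $M$ of
$\lfloor nR\rfloor$ bits, and a decoder, which maps $(M,K,Y^n)$ to
$\hat X^n\in\hat{\mathcal{X}}^n$.
Both maps may be stochastic.
\end{definition}

\begin{definition}[Achievable tuple] \label{def:ach}
We call $(R,R_0,D,\Delta)$ achievable if some sequence of $(n,R,R_0)$ codes
satisfies
\[
\limsup_{n\to\infty}\E[d(X^n,\hat X^n)]\leq D,
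\qquad
\liminf_{n\to\infty}\tfrac1n H(X^n|M,Z^n)\geq\Delta .
\]
\end{definition}

\section{Main Results} \label{sec:main}
\begin{theorem}[Ghourchian et al.\ \cite{GSOS}] \label{thm:main}
In the i.i.d.\ finite-alphabet setting of Section \ref{sec:problem},
$(R,R_0,D,\Delta)$ is achievable if and only if there are RVs
$U\to V\to X\to(Y,Z)$ and a function $\hat x(y,v)$ with
\begin{align}
R&\geq I(X;V|Y), \label{eq:R}\\
\Delta&\leq\min\{I(Y;V|U)-I(Z;V|U)+H(X|Z,V)+R_0,\ H(X|Z,U)\}, \label{eq:Delta}\\
D&\geq\E[d(X,\hat x(Y,V))]. \label{eq:D}
\end{align}
One may take $|\mathcal{U}|\leq|\mathcal{X}|+4$ and
$|\mathcal{V}|\leq|\mathcal{X}|(|\mathcal{X}|+4)+2$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:thm}.
\end{proof}

The bound on $|\mathcal{V}|$ is slightly below the bound
$(|\mathcal{X}|+3)(|\mathcal{X}|+4)$ of \cite{GSOS}.
We will use \eqref{eq:Delta} in the equivalent form
\begin{equation} \label{eq:Delta2}
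\Delta\leq H(X|Z,U)-[I(X;V|Y,U)-R_0]^+ .
\end{equation}
Indeed, the Markov chain gives $I(Y;V|U)=I(X;V|U)-I(X;V|Y,U)$, the same with $Z$
in place of $Y$, and $I(X;V|Z,U)+H(X|Z,V)=H(X|Z,U)$.
So the first entry of the minimum in \eqref{eq:Delta} is
$H(X|Z,U)-I(X;V|Y,U)+R_0$.

Each direction of the theorem rests on one lemma.

\begin{lemma}[Sampling] \label{lem:sample}
Let $A\to B\to S$ have finite alphabets, and let $(B^n,S^n)$ be i.i.d.\ with PMF
$p(b,s)$.
Independently, draw a codebook of i.i.d.\ entries $(C(j),\tau(j))$,
$j=1,2,\ldots$, uniform on $\mathcal{A}^n\times[0,1]$.
With $p(a^n|b^n)=\prod_i p(a_i|b_i)$, define
\[
J=\min\{j:\tau(j)\leq p(C(j)|B^n)\},\qquad A^n=C(J).
\]
Then $J$ is almost surely finite, and:
\begin{itemize}
\item[(a)] $(A^n,B^n,S^n)$ is i.i.d.\ with PMF $p(a,b,s)$.
\item[(b)] For $m=\lceil nI(A;B|S)+2n^{2/3}\rceil$, the index $J$ can be decoded
from the codebook, $S^n$, and $J\bmod 2^m$, with error probability tending to $0$
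as $n\to\infty$.
\end{itemize}
In both statements, the probabilities include the draw of the codebook.
\end{lemma}

\begin{proof}
See Appendix \ref{app:sample}.
\end{proof}

\begin{lemma}[Telescoping] \label{lem:tele}
Let $W$ be a finite-valued RV with $W\to X^n\to(Y^n,Z^n)$.
Let $S_i$ and $T_i$ be functions of $(X_i,Y_i,Z_i)$, and put
$W_i=(W,S^{i-1},T_{i+1}^n)$.
Then $W_i\to X_i\to(Y_i,Z_i)$, and
\[
H(X^n|W,S^n)-H(X^n|W,T^n)
=\sum_{i=1}^n\big[H(X_i|W_i,S_i)-H(X_i|W_i,T_i)\big].
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:tele}.
\end{proof}

\section{Special Cases} \label{sec:special}
Two known cases can be read off \eqref{eq:Delta2}.
They play no part in the proof of the theorem.

\begin{corollary}[Lossless reconstruction {\cite[Corollary 1]{GSOS}}]
Under Hamming distortion, $(R,R_0,0,\Delta)$ is achievable if and only if
$R\geq H(X|Y)$ and $\Delta\leq H(X|Z,U)-[H(X|Y,U)-R_0]^+$ for some
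$U\to X\to(Y,Z)$.
\end{corollary}

\begin{proof}
With $D=0$, \eqref{eq:D} forces $H(X|Y,V)=0$, which turns \eqref{eq:R} and
\eqref{eq:Delta2} into the stated bounds.
For the other direction, take $V=X$.
\end{proof}

\begin{corollary}[No key {\cite[Theorem 3]{VP}}]
For $R_0=0$, condition \eqref{eq:Delta} becomes
$\Delta\leq H(X|Z,U)-I(X;V|Y,U)$.
\end{corollary}

\begin{proof}
Set $R_0=0$ in \eqref{eq:Delta2}.
\end{proof}

\section{Conclusions} \label{sec:concl}
We derived the finite-alphabet region of \cite{GSOS} from a sampling lemma and a
telescoping identity.
The proof accounts directly for the two terms of \eqref{eq:Delta2}.
The first layer leaves the eavesdropper an equivocation rate of at least
$H(X|Z,U)$, and each unencrypted bit of the second layer removes at most one more
bit of uncertainty.

\appendix
\section{Proof of Theorem \ref{thm:main}} \label{app:thm}

\subsection{Achievability}
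Fix $U$, $V$, and $\hat x$ satisfying \eqref{eq:R}, \eqref{eq:D}, and
\eqref{eq:Delta2}.

\medskip\noindent\textbf{Step 1}: Choosing the codebooks.

Draw two independent codebooks as in Lemma \ref{lem:sample}.
With the first, sample from $p(u|x)$ on input $X^n$, obtaining an index $J_1$ and
a sequence $U^n$.
With the second, sample from $p(v|x,u)$ on input $(X^n,U^n)$, obtaining $J_2$ and
$V^n$.
By part (a), $(U^n,X^n,Y^n)$ is i.i.d.
It is also independent of the second codebook, so the lemma applies to the second
sampling too, and $(V^n,X^n,Y^n)$ is i.i.d.\ with PMF $p(v,x,y)$.

The sampler does not involve $S$, so part (b) supplies three decoders, with
$m_k=\lceil nr_k+2n^{2/3}\rceil$:
\[
\begin{array}{c|ccc|c|l}
k & A & B & S & r_k=I(A;B|S) & \text{bits given to the decoder}\\ \hline
1 & U & X & Y & I(X;U|Y) & M_1=J_1\bmod 2^{m_1}\\
2 & V & (X,U) & (Y,U) & I(X;V|Y,U) & M_2=J_2\bmod 2^{m_2}\\
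3 & U & X & Z & I(X;U|Z) & M_3=J_1\bmod 2^{m_3}
\end{array}
\]
The third is used only in the analysis.
Let $\mathcal{E}$ be the event that one of the three errs or that
$\frac1n\sum_i d(X_i,\hat x(Y_i,V_i))>D+n^{-1/3}$.
By part (b), \eqref{eq:D}, and Chebyshev's inequality,
$\epsilon_n:=\Pr(\mathcal{E})\to0$.
Fix codebooks for which the indices are finite on every input and the conditional
probability of $\mathcal{E}$ is at most $\epsilon_n$.
From now on, $M_1$, $M_2$, and $M_3$ are functions of $X^n$.

\medskip\noindent\textbf{Step 2}: The code and its performance.

Split the bits of $M_2$ as $(M_2',M_2'')$, where $M_2'$ has
$\min\{m_2,\lfloor nR_0\rfloor\}$ bits, and let $K'$ consist of that many bits of
the key.
The encoder sends
\[
M=(M_1,\ M_2'\oplus K',\ M_2'').
\]
Since $r_1+r_2=I(X;V|Y)\leq R$, this takes at most $nR+4n^{2/3}+2$ bits.
The receiver removes $K'$, runs decoder 1 to find $U^n$, runs decoder 2 to find
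$V^n$, and applies $\hat x$ letter by letter.
Outside $\mathcal{E}$ both sequences are correct, so
\[
\E[d(X^n,\hat X^n)]\leq D+n^{-1/3}+\epsilon_n d_{\max}.
\]

Outside $\mathcal{E}$, decoder 3 recovers $J_1$, and hence $M_1$, from
$(M_3,Z^n)$.
By Fano's inequality,
\[
H(M_1|Z^n)\leq H(M_3)+H(M_1|M_3,Z^n)\leq m_3+1+\epsilon_n m_1=nr_3+o(n).
\]
The string $M_2'\oplus K'$ is independent of $(X^n,Z^n,M_1,M_2'')$, and $M_2''$
has $n[r_2-R_0]^++o(n)$ bits.
Therefore
\begin{align*}
H(X^n|M,Z^n)&=H(X^n|M_1,M_2'',Z^n)\\
&\geq H(X^n|Z^n)-H(M_1|Z^n)-H(M_2'')\\
&\geq n\big(H(X|Z)-r_3-[r_2-R_0]^+\big)-o(n)\\
&\geq n\Delta-o(n),
\end{align*}
where the last step is \eqref{eq:Delta2}, because $H(X|Z)-r_3=H(X|Z,U)$.

\medskip\noindent\textbf{Step 3}: Meeting the rate exactly.

Suppose $R>0$.
For block length $N$, apply the code to the first $n=N-\lceil N^{3/4}\rceil$
letters and reproduce the others by a fixed symbol.
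For large $N$ we have $nR+4n^{2/3}+2\leq\lfloor NR\rfloor$, so this gives an
$(N,R,R_0)$ code.
The omitted letters add $o(1)$ to the distortion.
They are independent of $(X^n,Z^n,M)$, so
$H(X^N|M,Z^N)\geq H(X^n|M,Z^n)\geq N\Delta-o(N)$.

If $R=0$, then \eqref{eq:R} gives $X\to Y\to V$.
Nothing is sent, and the receiver draws $V_i$ from $p(v|Y_i)$ and outputs
$\hat x(Y_i,V_i)$.
Then $(V_i,X_i,Y_i)$ has PMF $p(v,x,y)$, so the distortion is at most $D$.
The equivocation rate is $H(X|Z)\geq H(X|Z,U)\geq\Delta$.

\subsection{Converse}
Take any $(n,R,R_0)$ code, and put $D_n=\E[d(X^n,\hat X^n)]$ and
$\Delta_n=\frac1nH(X^n|M,Z^n)$.
We show that $(R,R_0,D_n,\Delta_n)$ satisfies \eqref{eq:R}--\eqref{eq:D}.
The limit $n\to\infty$ is taken in Appendix \ref{app:card}.

Write $G_i=(X_i,Y_i,Z_i)$, and define
\[
U_i=(M,Z^{i-1},Y_{i+1}^n),\qquad V_i=(M,K,G^{i-1},Y_{i+1}^n).
\]
Let $Q$ be uniform on $\{1,\ldots,n\}$ and independent of everything else.
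Set $U=(Q,U_Q)$, $V=(Q,V_Q)$, and $(X,Y,Z)=G_Q$, which has PMF $p(x,y,z)$.
By Definition \ref{def:code}, $(M,K)\to X^n\to(Y^n,Z^n)$.
Apply Lemma \ref{lem:tele} with $(W,S_i,T_i)$ equal to $((M,K),G_i,Y_i)$, to
$(M,Z_i,Y_i)$, and to $(M,Z_i,G_i)$.
Conditioning on $G^n$ determines $X^n$, and conditioning on $G_i$ determines
$X_i$, so we obtain, in turn,
\begin{align}
H(X^n|M,K,Y^n)&=nH(X|Y,V), \label{eq:c1}\\
H(X^n|M,Z^n)-H(X^n|M,Y^n)&=nH(X|Z,U)-nH(X|Y,U), \label{eq:c2}\\
H(X^n|M,Z^n)&\leq nH(X|Z,U). \label{eq:c3}
\end{align}
Here $W_i=V_i$ in the first application, $W_i=U_i$ in the second, and $W_i$
determines $U_i$ in the third.
The first also gives $V_i\to X_i\to(Y_i,Z_i)$.
As $p(y,z|x)$ is the same for every $i$ and $U$ is a function of $V$, we have
$U\to V\to X\to(Y,Z)$.

\medskip
\emph{Proof of \eqref{eq:R}}:
By the independence of the key and \eqref{eq:c1},
\[
nR\geq I(X^n;M|K,Y^n)=nH(X|Y)-nH(X|Y,V)=nI(X;V|Y).
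\]

\emph{Proof of \eqref{eq:Delta}}:
Since $H(K)\leq nR_0$, \eqref{eq:c1} gives $H(X^n|M,Y^n)\leq nH(X|Y,V)+nR_0$.
Inserting this in \eqref{eq:c2} yields
\[
\Delta_n\leq H(X|Z,U)-I(X;V|Y,U)+R_0 .
\]
Together with \eqref{eq:c3}, this is \eqref{eq:Delta2}.

\medskip
\emph{Proof of \eqref{eq:D}}:
Replace the decoder by a deterministic one that minimizes the conditional expected
distortion given $(M,K,Y^n)$. This does not increase the distortion.
Its output $\hat X_Q$ is a function of $(Q,M,K,Y^n)$, and hence a function
$\hat x(Y,V)$.
Thus $D_n\geq\E[d(X,\hat x(Y,V))]$.

\subsection{Cardinality bounds} \label{app:card}
We reduce the alphabets of the pair $(U,V)$ just constructed, in which $U$ is a
function of $V$.
Given $p(x,y,z)$, conditions \eqref{eq:R}, \eqref{eq:D}, and \eqref{eq:Delta2}
involve only the four numbers
\begin{equation} \label{eq:four}
H(X|Y,U),\quad H(X|Z,U),\quad H(X|Y,U,V),\quad \E[d(X,\hat x(Y,V))].
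\end{equation}
A nonnegative combination of finitely many vectors in $\mathbb{R}^k$ equals a
nonnegative combination of at most $k$ of them.
Indeed, while more than $k$ weights are positive, we can shift them along a linear
dependence until one vanishes.
We use this fact twice.

First vary $p(u)$, keeping $p(v,x,y,z|u)$ fixed.
The $|\mathcal{X}|$ values $p(x)$ and the four numbers \eqref{eq:four} are linear
in $p(u)$, so they can be preserved with $|\mathcal{U}|\leq|\mathcal{X}|+4$.
Then vary $p(v)$, keeping $p(u,x,y,z|v)$ fixed.
The values $p(u,x)$, which determine the first two numbers, and the last two
numbers are linear in $p(v)$, so they can be preserved with
$|\mathcal{V}|\leq|\mathcal{U}||\mathcal{X}|+2$.
In both steps the new weights sum to one, because $p(x)$ is preserved.
The Markov chain survives, because $U$ remains a function of $V$ and
$p(y,z|u,v,x)$ remains $p(y,z|x)$.

Finally, let $(R,R_0,D,\Delta)$ be achievable.
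For each code of the sequence we now have $p_n(v|x)$, $p_n(u|v)$, and $\hat x_n$,
on fixed alphabets of the stated sizes, that satisfy \eqref{eq:R}--\eqref{eq:D}
for $(R,R_0,D_n,\Delta_n)$.
Along a subsequence, $\hat x_n$ is constant and the PMFs converge.
The right-hand sides of \eqref{eq:R}--\eqref{eq:D} are continuous in the PMFs,
while $\limsup D_n\leq D$ and $\liminf\Delta_n\geq\Delta$.
So the limit satisfies \eqref{eq:R}--\eqref{eq:D} for $(R,R_0,D,\Delta)$.
\qed

\section{Proof of Lemma \ref{lem:sample}} \label{app:sample}
\emph{Proof of (a)}:
Condition on $(B^n,S^n)$ and put $\theta=|\mathcal{A}|^{-n}$.
Call entry $j$ \emph{accepted} if $\tau(j)\leq p(C(j)|B^n)$.
An entry is accepted and has codeword $a^n$ with probability
$\theta\,p(a^n|B^n)$.
So $J$ is geometric with parameter $\theta$, and $A^n=a^n$ with probability
\[
\sum_{j\geq1}(1-\theta)^{j-1}\theta\,p(a^n|B^n)=p(a^n|B^n).
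\]

\emph{Proof of (b)}:
Let $\log L=nI(A;B|S)+n^{2/3}$ and $p(a^n|s^n)=\prod_ip(a_i|s_i)$.
Call $j$ a \emph{candidate} if $\tau(j)\leq L\,p(C(j)|S^n)$.
The decoder outputs the smallest candidate congruent to $J$ modulo $2^m$, or $1$
if there is none.
It can err in two ways.

First, $J$ may fail to be a candidate.
Then $L\,p(A^n|S^n)<\tau(J)\leq p(A^n|B^n)$, so
\[
\sum_{i=1}^n\log\frac{p(A_i|B_i)}{p(A_i|S_i)}>nI(A;B|S)+n^{2/3}.
\]
By (a), the terms are i.i.d.\ and bounded, with mean $H(A|S)-H(A|B)=I(A;B|S)$.
By Chebyshev's inequality, this event has probability $O(n^{-1/3})$.

Second, some candidate $j<J$ may be congruent to $J$.
For a given $j$, this requires that
\begin{itemize}
\item[(i)] no entry before $j$ is accepted;
\item[(ii)] $j$ is a candidate;
\item[(iii)] the distance from $j$ to the first accepted entry after $j$ is a
multiple of $2^m$.
\end{itemize}
Given $(B^n,S^n)$, these events concern disjoint sets of entries and are
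independent.
Event (i) has probability $(1-\theta)^{j-1}$, and (ii) has probability at most
$L\theta$.
Event (iii) has probability at most $2^{-m}$, because a geometric PMF is
nonincreasing, which makes $k2^m$ a least likely value in the block
$\{(k-1)2^m+1,\ldots,k2^m\}$ for each $k\geq1$.
Hence the second kind of error has probability at most
\[
\sum_{j\geq1}(1-\theta)^{j-1}L\theta\,2^{-m}=L\,2^{-m}\leq2^{-n^{2/3}}.
\]
Both probabilities tend to $0$. \qed

\section{Proof of Lemma \ref{lem:tele}} \label{app:tele}
The joint PMF is $p(w,x^n)\prod_jp(y_j,z_j|x_j)$, and $W_i$ does not involve
$(Y_i,Z_i)$.
Hence $(W_i,X^n)\to X_i\to(Y_i,Z_i)$.
This gives the first claim and, with the chain rule,
\begin{align*}
H(X^n|W_i,S_i)&=H(X_i|W_i,S_i)+H(X^n|W_i,X_i),\\
H(X^n|W_i,T_i)&=H(X_i|W_i,T_i)+H(X^n|W_i,X_i).
\end{align*}
Subtracting, we find that the $i$th summand in the lemma equals
\[
H(X^n|W,S^i,T_{i+1}^n)-H(X^n|W,S^{i-1},T_i^n),
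\]
and the sum over $i$ telescopes to $H(X^n|W,S^n)-H(X^n|W,T^n)$. \qed

\end{document}
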